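# An Oriented Regularization Method for Mathematical Programs with Complementarity Constraints with M-Stationary Limits under Inexact Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow and Schwartz [*SIAM Journal on Optimization* 23, 2013, pp. 770–798] proved that limits of exact KKT points of their regularization of an MPEC are M-stationary under MPEC-CPLD. This assumption has since been weakened to a cone continuity property, but limits of approximate KKT points may be only weakly stationary. We modify the regularization so that approximate KKT points suffice. The subproblems are smooth and are solved to ordinary $\varepsilon$-stationarity, with $\varepsilon$ at most a multiple of the squared relaxation parameter. If a computable test fails, the L-shaped feasible set is reoriented and the subproblem is solved again under a descent requirement. If the MPEC is feasible and its objective is bounded below on the nearly feasible points, only finitely many repetitions occur for each parameter value, without any constraint qualification. Every accumulation point is feasible. It is M-stationary under a condition strictly weaker than each of cone continuity, quasinormality and the piecewise error bound. For exact KKT points of the unmodified scheme, we also replace MPEC-CPLD by quasinormality.

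**Key Words:** Mathematical programs with complementarity constraints, regularization method, inexact solution, M-stationarity, constraint qualifications.

## 1 Introduction

We study the mathematical program with complementarity constraints (MPEC)

$$
\begin{aligned}
\min f(x)\quad\text{s.t.}\quad & g_i(x)\le 0 && (i=1,\dots,m),\\
& h_i(x)=0 && (i=1,\dots,p),\\
& G_i(x)\ge0,\ H_i(x)\ge 0,\ G_i(x)H_i(x)=0 && (i=1,\dots,q),
\end{aligned}\tag{1}
$$

with continuously differentiable functions on $\mathbb R^n$; see [19] for background. Regularization methods replace (1) by a sequence of smooth nonlinear programs, which can be handed to a general-purpose solver. The method of Scholtes [24] and most of its successors have C-stationary limits [12]. The methods of Kadrani et al. [14] and of Kanzow and Schwartz [16] reach M-stationary points.

Our starting point is [16, Theorem 4.1], in the numbering of the preprint: a limit of exact KKT points of the Kanzow–Schwartz subproblems is M-stationary if it satisfies MPEC-CPLD. The subsequent work closest to ours is the following:

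- Ramos [23] weakened MPEC-CPLD to a cone continuity property, MPEC-CCP, also called AM-regularity [5, 21].
- Kanzow and Schwartz [17] showed that $\varepsilon$-stationary points give only weakly stationary limits, unless further conditions are imposed on the iterates.
- Dussault et al. [9] recovered M-stationarity for a stronger notion of approximate stationarity than the usual one.
- Lämmel and Shikhman [18] described the same feasible set by nonsmooth constraints and analyzed the resulting method under MPEC-LICQ.

Outside the class of regularization methods, inexact augmented Lagrangian methods reach M-stationary points under constant-rank, quasinormality or cone continuity conditions. They keep the complementarity constraints in the subproblems [1, 11, 13] or use a special envelope [25]. Methods that search among the branches reach B-stationary points under MPEC-MFCQ [22] or MPEC-LICQ [8].

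We improve the theorem of [16] in both of its hypotheses, exactness and the constraint qualification. To do so, we make the L-shaped set asymmetric, orient it by the current iterate, relax the other constraints as well, and add a vanishing term to the objective. The resulting method has these properties:

- It needs only $\varepsilon$-stationary points in the sense of [17], with $\varepsilon=O(t^2)$ for the relaxation parameter $t$. Repeated solves must satisfy a descent requirement, which can be written as one more smooth constraint.
- Its accumulation points are M-stationary under a new condition, MPEC-RR. This condition is strictly weaker than each of MPEC-CCP, MPEC-quasinormality and the piecewise error bound.
- If (1) is feasible and $f$ is bounded below on the nearly feasible points, the required points exist and each value of $t$ needs finitely many solves. No constraint qualification is used for this.

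To our knowledge, no regularization method with smooth subproblems was known to reach M-stationary points from ordinary $\varepsilon$-stationary points without an assumption on the position of the iterates, even under MPEC-LICQ.

Section 2 contains the stationarity concepts and constraint qualifications. The method is introduced in Section 3 and analyzed in Section 4, where we also extend the exact theorem for the original scheme. Section 5 gives examples, and Section 6 concludes.

Norms are Euclidean, $e_j$ is the $j$-th unit vector, and $\operatorname{cone}\emptyset=\{0\}$. Vectors are *positive-linearly independent* if no nontrivial nonnegative combination of them vanishes.

## 2 Preliminaries

### 2.1 Approximate Stationarity for Standard Nonlinear Programs

Consider a program with continuously differentiable data,

$$
\min F(x)\quad\text{s.t.}\quad c_j(x)\le0\quad(j=1,\dots,N).\tag{2}
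$$

We use the termination criterion of [17].

**Definition 2.1.** A point $x$ is *$\varepsilon$-stationary* for (2) if there are multipliers $y_j$ with

$$
\Big\|\nabla F(x)+\sum_j y_j\nabla c_j(x)\Big\|\le\varepsilon,\qquad c_j(x)\le\varepsilon,\quad y_j\ge-\varepsilon,\quad |y_jc_j(x)|\le\varepsilon\quad\forall j.
$$

### 2.2 Stationary Points for MPECs

The feasible set $X$ of (1) is the zero set of the residual

$$
r(x):=\max\big\{0,\ \max_i g_i(x),\ \max_i|h_i(x)|,\ \max_i|\min\{G_i(x),H_i(x)\}|\big\}.
$$

Fix $x^*\in X$ and let $I_g:=\{i\mid g_i(x^*)=0\}$. Let $I_{0+}$, $I_{00}$ and $I_{+0}$ collect the indices with $G_i(x^*)=0<H_i(x^*)$, with $G_i(x^*)=H_i(x^*)=0$, and with $G_i(x^*)>0=H_i(x^*)$, respectively. Let $\Lambda$ be the set of all $(\lambda,\mu,\gamma,\nu)$ such that

- $\lambda\ge0$, $\lambda_i=0$ for $i\notin I_g$, $\gamma_i=0$ for $i\in I_{+0}$, and $\nu_i=0$ for $i\in I_{0+}$;
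- $\gamma_i,\nu_i>0$ or $\gamma_i\nu_i=0$ for each $i\in I_{00}$.

For $x\in\mathbb R^n$, put

$$
K(x):=\Big\{\sum_i\lambda_i\nabla g_i(x)+\sum_i\mu_i\nabla h_i(x)-\sum_i\gamma_i\nabla G_i(x)-\sum_i\nu_i\nabla H_i(x)\ \Big|\ (\lambda,\mu,\gamma,\nu)\in\Lambda\Big\}.
$$

**Definition 2.2.** The point $x^*$ is *M-stationary* if $-\nabla f(x^*)\in K(x^*)$. It is *weakly stationary* if this holds with the condition on $I_{00}$ removed from $\Lambda$.

### 2.3 MPEC-tailored Constraint Qualifications

Let $\mathcal B$ be the list of the functions $g_i,h_i,-h_i,-G_i,-H_i$, and let $\mathcal U$ be the list of the functions $G_i,H_i$. Different entries count as different even if they agree as functions. Note that $c(x)\le r(x)$ for $c\in\mathcal B$.

For $I\subseteq\{1,\dots,q\}$, the *branch* $X_I$ is the zero set of

$$
r_I(x):=\max\big\{0,\ c(x)\ (c\in\mathcal B),\ G_i(x)\ (i\in I),\ H_i(x)\ (i\notin I)\big\}.
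$$

We first recall four known conditions. Condition (b) is the generalized quasinormality of [15], and (c) is from [23].

**Definition 2.3.** The point $x^*\in X$ satisfies

(a) *MPEC-CPLD* if the following holds for every subfamily of $\nabla g_i$ $(i\in I_g)$, $\nabla h_i$, $\nabla G_i$ $(i\in I_{00}\cup I_{0+})$, $\nabla H_i$ $(i\in I_{00}\cup I_{+0})$: if it has a nontrivial vanishing combination at $x^*$ with nonnegative coefficients for the $\nabla g_i$, then it is linearly dependent near $x^*$;

(b) *MPEC-quasinormality* if there is no nonzero $(\lambda,\mu,\gamma,\nu)\in\Lambda$ that represents $0\in K(x^*)$ and admits a sequence $x^k\to x^*$ along which each of $\lambda_ig_i$, $\mu_ih_i$, $-\gamma_iG_i$, $-\nu_iH_i$ with a nonzero multiplier is positive;

(c) *MPEC-CCP* if $x^k\to x^*$, $w^k\in K(x^k)$ and $w^k\to w$ imply $w\in K(x^*)$;

(d) the *piecewise error bound* if there is $\kappa>0$ with $\operatorname{dist}(x,X_I)\le\kappa r_I(x)$ for all $x$ near $x^*$ and all $I$ with $x^*\in X_I$.

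The new conditions test only constraints whose violation is of the order of the whole residual.

**Definition 2.4.** Let $\theta\in(0,1)$. A set $J\subseteq\mathcal B\cup\mathcal U$ is *$\theta$-admissible at $x$* if it is empty, or if $r(x)>0$ and

(i) $c(x)\ge\theta r(x)$ for all $c\in J\cap\mathcal B$;

(ii) for each $i$, at most one of $G_i,H_i$ belongs to $J$, and if one of them, $c$, does, then $\min\{G_i(x),H_i(x)\}\ge\theta r(x)$ and $c(x)\le r(x)/\theta$.

It is *admissible along* a sequence $x^k\to x^*$ if it is $\theta$-admissible at every $x^k$ for one fixed $\theta$.

**Definition 2.5.** The point $x^*\in X$ satisfies

(a) *MPEC residual regularity (MPEC-RR)* if, whenever $J$ is admissible along $x^k\to x^*$, every limit of vectors $w^k\in\operatorname{cone}\{\nabla c(x^k)\mid c\in J\}$ lies in $K(x^*)$;

(b) *MPEC residual normality (MPEC-RN)* if, whenever $J$ is admissible along some sequence $x^k\to x^*$, the vectors $\nabla c(x^*)$, $c\in J$, are positive-linearly independent.

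For standard nonlinear programs, the idea of comparing the sizes of violations appears in the relaxed quasinormality of Andreani et al. [4], which is related to error bounds in [3].

Call $J\subseteq\mathcal B\cup\mathcal U$ an *M-set* if it has two properties: all its members vanish at $x^*$, and whenever it contains $G_i$ or $H_i$, it contains no other member of $\{\pm G_i,\pm H_i\}$. If $y\ge0$ is supported on an M-set, then

$$
\lambda_i:=y_{g_i},\quad \mu_i:=y_{h_i}-y_{-h_i},\quad \gamma_i:=y_{-G_i}-y_{G_i},\quad \nu_i:=y_{-H_i}-y_{H_i}\tag{3}
$$

defines an element of $\Lambda$. Hence every M-set $J$ satisfies

$$
\operatorname{cone}\{\nabla c(x)\mid c\in J\}\subseteq K(x)\quad\forall x.\tag{4}
$$

A set that is admissible along $x^k\to x^*$ is an M-set. Indeed, its members satisfy $0<c(x^k)\le r(x^k)/\theta\to0$, and (i) and (ii) give the second property.

**Lemma 2.6.** *Let MPEC-quasinormality hold at $x^*$, and let $J$ be an M-set whose members are all positive along some sequence converging to $x^*$. Then the vectors $\nabla c(x^*)$, $c\in J$, are positive-linearly independent.*

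*Proof.* By positivity, $J$ does not contain a function together with its negative, so no cancellation occurs in (3). A nontrivial vanishing nonnegative combination would therefore give a multiplier excluded by Definition 2.3(b). □

**Proposition 2.7.** *At every $x^*\in X$,*

$$
\text{MPEC-CPLD}\Rightarrow\text{MPEC-quasinormality}\Rightarrow\text{MPEC-RN}\Rightarrow\text{MPEC-RR}.
$$

*Moreover, the piecewise error bound implies MPEC-RN, and MPEC-CCP implies MPEC-RR.*

*Proof.* MPEC-CPLD is CPLD for the program with constraints $g\le0$, $h=0$, $G_i=0$ $(i\in I_{00}\cup I_{0+})$ and $H_i=0$ $(i\in I_{00}\cup I_{+0})$. CPLD implies quasinormality of this program [6], and its multipliers include $\Lambda$. This gives the first implication. The second follows from Lemma 2.6. By (4), MPEC-CCP implies MPEC-RR.

Assume MPEC-RN. Let $J$ be admissible along $x^k\to x^*$, and let $\sum_{c\in J}y^k_c\nabla c(x^k)\to w$ with $y^k\ge0$. If $\{y^k\}$ were unbounded, dividing by $\|y^k\|$ and passing to a subsequence would contradict MPEC-RN. So $\{y^k\}$ has an accumulation point, and $w\in K(x^*)$ by (4).

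Finally, assume the piecewise error bound. Suppose that $J$ is $\theta$-admissible at points $x^k\to x^*$ and that $\psi:=\sum_{c\in J}y_c\,c$ satisfies $\nabla\psi(x^*)=0$ for some $y\ge0$, $y\ne0$. Put $i\in I$ if $G_i\in J$, and $i\notin I$ if $H_i\in J$. For the other indices, put $i\in I$ exactly when $G_i(x^k)\le H_i(x^k)$. Along a subsequence, $I$ does not depend on $k$.

Then $r_I(x^k)\le r(x^k)/\theta\to0$, so $x^*\in X_I$. Hence there are $z^k\in X_I$ with $\|z^k-x^k\|\le\kappa r(x^k)/\theta$ for large $k$. All members of $J$ are nonpositive on $X_I$, so the mean value theorem gives

$$
\theta r(x^k)\sum_{c\in J}y_c\le\psi(x^k)-\psi(z^k)=o(\|x^k-z^k\|)=o(r(x^k)).
$$

This is impossible because $r(x^k)>0$. □

## 3 Regularization

### 3.1 Regularization by Kanzow and Schwartz

The method of [16] uses the continuously differentiable function

$$
\varphi(a,b):=\begin{cases}ab,&a+b\ge0,\\-\tfrac12(a^2+b^2),&a+b<0,\end{cases}
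$$

and the subproblems

$$
\mathrm{KS}(t):\quad\min f(x)\quad\text{s.t.}\quad c(x)\le0\ \ (c\in\mathcal B),\qquad\varphi(G_i(x)-t,H_i(x)-t)\le0\ \ \forall i.
$$

The function $\varphi$ is symmetric, and $\varphi(a,b)\le0$ if and only if $\min\{a,b\}\le0$. We need the following additional properties.

**Lemma 3.1.** *Let $a\le b$ and $M:=\max\{|a|,|b|\}$. Then*

$$
\partial_a\varphi(a,b)=M,\quad|\partial_b\varphi(a,b)|=\min\{|a|,|b|\},\quad|\varphi(a,b)|\ge|ab|,\quad|\varphi(a,b)|\ge\tfrac12|a|M.
$$

*Proof.* If $a+b\ge0$, then $M=b$, $\nabla\varphi=(b,a)^T$ and $|\varphi|=|a|M$. Otherwise $M=-a$, $\nabla\varphi=(-a,-b)^T$ and $|\varphi|=\frac12(a^2+b^2)$. □

The difficulty found in [17] is caused by the corner $(t,t)$ of the L-shaped set. It is already visible in the test problem of [16].

**Example 3.2.** Minimize $(x_1-1)^2+(x_2-1)^2$ with $G(x)=x_1$ and $H(x)=x_2$. Let $t\le\frac12$ and $0<s\le\min\{\frac12,\frac\varepsilon2\}$. Then $(t+s,t+s)$ is $\varepsilon$-stationary for $\mathrm{KS}(t)$, with multiplier $2(1-t-s)/s$ for the $\varphi$-constraint. However fast $\varepsilon$ tends to zero with $t$, these points converge to the origin. There MPEC-LICQ holds and $\gamma=\nu=-2$, so the origin is not M-stationary. ◇

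### 3.2 New Regularization

Since tighter tolerances do not remove such points, we move the corner. For $\tau>0$ and $I\subseteq\{1,\dots,q\}$, define

$$
(u_i(x),v_i(x)):=\begin{cases}(G_i(x)-\tau,\ H_i(x)-\tau/2),&i\in I,\\(G_i(x)-\tau/2,\ H_i(x)-\tau),&i\notin I,\end{cases}
$$

and $\Phi_i(x):=\varphi(u_i(x),v_i(x))$. For $\eta>0$, the subproblem $\mathrm{NLP}(\tau,\eta,I)$ is

$$
\begin{aligned}
\min\ \ &F_I(x):=f(x)+\eta\sum_{i\in I}G_i(x)+\eta\sum_{i\notin I}H_i(x)\\
\text{s.t.}\ \ &c(x)-\tau\le0\quad(c\in\mathcal B),\qquad\Phi_i(x)\le0\quad(i=1,\dots,q).
\end{aligned}
$$

We denote its multipliers by $y_c$ and $\delta_i$. A relaxation of the lower bounds on $G$ and $H$ already occurs in [14] and [16, Remark 3.3]. We also put

$$
I(z):=\{i\mid G_i(z)\le H_i(z)\},\qquad\Psi(x):=f(x)+\eta\sum_{i=1}^q\min\{G_i(x),H_i(x)\}.
$$

Then $\Psi\le F_I$ for all $I$, and $\Psi(z)=F_{I(z)}(z)$. Majorizing a minimum by its active piece is a classical device, see [20]. Here it is coupled with the position of the corner. The corner of pair $i$ lies on the side of the diagonal $G_i=H_i$ where the majorization is strict.

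**Lemma 3.3.**

(a) *The feasible set of $\mathrm{NLP}(\tau,\eta,I)$ contains $X$ and is contained in $\{x\mid r(x)\le\tau\}$.*

(b) *If $r(z)\le\tau$, then $z$ is feasible for $\mathrm{NLP}(\tau,\eta,I(z))$.*

(c) *If $x$ is $\varepsilon$-stationary for $\mathrm{NLP}(\tau,\eta,I)$ with $\varepsilon\le1$, then $r(x)\le\tau+\sqrt\varepsilon$.*

*Proof.* We always have $\min\{G_i,H_i\}\le\tau+\min\{u_i,v_i\}$, and $\min\{u_i,v_i\}<0$ on $X$. This gives (a).

In (b), $c(z)\le r(z)\le\tau$ for $c\in\mathcal B$. The smaller of $G_i(z),H_i(z)$ is at most $\tau$, and by the choice of $I(z)$ it is the one shifted by $\tau$. Hence $\Phi_i(z)\le0$.

In (c), $c(x)\le\tau+\varepsilon$ for $c\in\mathcal B$. If $u_i,v_i>0$, then $u_iv_i\le\varepsilon$. So $\min\{u_i,v_i\}\le\sqrt\varepsilon$ in all cases. □

We accept an approximate solution $x$ if it passes the test

$$
\delta_i\min\{|u_i(x)|,|v_i(x)|\}\le\eta\qquad\forall i=1,\dots,q.\tag{5}
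$$

Exact KKT points always pass, because $\delta_i|u_iv_i|\le\delta_i|\Phi_i|=0$. The next lemma shows that either outcome of the test is useful.

**Lemma 3.4.** *Suppose that*

$$
0<t\le\min\{1,\eta\},\qquad0<\varepsilon\le t^2/8,\qquad t\le\tau,\qquad\tau+\sqrt\varepsilon\le2t,\tag{6}
$$

*and let $x$ be $\varepsilon$-stationary for $\mathrm{NLP}(\tau,\eta,I)$.*

(a) *If (5) fails, then $\Psi(x)\le F_I(x)-\eta t/4$.*

(b) *If (5) holds, there are a set $J$ that is $\frac19$-admissible at $x$ and a vector $w\in\operatorname{cone}\{\nabla c(x)\mid c\in J\}$ with*

$$
\|\nabla f(x)+w\|\le C(x)\,\eta .
$$

*The function $C$ is bounded on bounded sets and does not depend on $t,\tau,\eta,\varepsilon,I$.*

*Proof.* We omit the argument $x$, write $M_i:=\max\{|u_i|,|v_i|\}$, and note that $\varepsilon/\eta\le t/8$.

(a) Let (5) fail for the index $i$. Then $\delta_i>0$ and $M_i>0$, and Lemma 3.1 gives

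$$
\eta M_i<\delta_i|u_iv_i|\le\delta_i|\Phi_i|\le\varepsilon .
$$

Thus $M_i<t/8$. If $i\in I$, then $G_i-H_i=\tau/2+u_i-v_i\ge t/4$. If $i\notin I$, then likewise $H_i-G_i\ge t/4$. So the $i$-th term of $F_I-\Psi$ is at least $\eta t/4$, and all other terms are nonnegative.

(b) Let $(c_i,\bar c_i):=(G_i,H_i)$ if $u_i\le v_i$, and $(c_i,\bar c_i):=(H_i,G_i)$ otherwise. By Lemma 3.1,

$$
\delta_i\nabla\Phi_i=m_i\nabla c_i+s_i\nabla\bar c_i,\qquad m_i=\delta_iM_i,\qquad|s_i|=|\delta_i|\min\{|u_i|,|v_i|\}.
$$

Define

$$
J:=\{c\in\mathcal B\mid y_c>\eta\}\cup\{c_i\mid m_i>\eta\},\qquad w:=\sum_{y_c>\eta}y_c\nabla c+\sum_{m_i>\eta}m_i\nabla c_i .
$$

The gradient of the Lagrangian has norm at most $\varepsilon\le\eta$. It differs from $\nabla f+w$ by a combination of constraint gradients whose coefficients are of four kinds:

- the coefficients $\eta$ in $F_I$;
- the omitted $y_c$, which lie in $[-\varepsilon,\eta]$;
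- the omitted $m_i$, which lie in $[-\varepsilon M_i,\eta]$;
- the $s_i$, which satisfy $|s_i|\le\max\{\eta,\varepsilon M_i\}$ by (5) and $\delta_i\ge-\varepsilon$.

Since $M_i\le|G_i|+|H_i|+2$, the estimate follows.

It remains to check admissibility. If $c\in J\cap\mathcal B$, then $|c-\tau|\le\varepsilon/\eta\le t/8$, so $c\ge7t/8$. If $m_i>\eta$, put $a:=\min\{u_i,v_i\}$. Lemma 3.1 gives $\frac12|a|m_i\le\delta_i|\Phi_i|\le\varepsilon$, hence $|a|\le t/4$. Both shifts $\tau/2$ and $\tau$ lie in $[t/2,2t]$, so

$$
\min\{G_i,H_i\}\ge t/4,\qquad c_i\le9t/4 .
$$

If $J\ne\emptyset$, these bounds show $r\ge t/4$, while $r\le2t$ by Lemma 3.3(c). Therefore Definition 2.4 holds with $\theta=\frac19$. □

**Algorithm 3.5.** Choose $x^0\in\mathbb R^n$ and sequences $t_k\downarrow0$, $\eta_k\to0$ with $0<t_k\le\min\{1,\eta_k\}$. For $k=1,2,\dots$, set $t:=t_k$, $\eta:=\eta_k$, $z^0:=x^{k-1}$, $\tau_1:=t$, and perform the following steps for $\ell=1,2,\dots$

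1. Set $I_\ell:=I(z^{\ell-1})$ and $\varepsilon_\ell:=t^2/(8\ell^4)$.
2. Find an $\varepsilon_\ell$-stationary point $z^\ell$ of $\mathrm{NLP}(\tau_\ell,\eta,I_\ell)$. If $\ell\ge2$, require in addition
$$
F_{I_\ell}(z^\ell)\le F_{I_\ell}(z^{\ell-1})+\varepsilon_\ell.\tag{7}
$$
3. If $z^\ell$ passes (5), set $x^k:=z^\ell$ and go to the next $k$. Otherwise set $\tau_{\ell+1}:=\max\{\tau_\ell,r(z^\ell)\}$.

Lemma 3.3(c) gives $\tau_{\ell+1}\le\tau_\ell+\sqrt{\varepsilon_\ell}$. Moreover, $\sum_\ell\sqrt{\varepsilon_\ell}=\pi^2t/(6\sqrt8)<t$. Hence every subproblem satisfies (6), and

$$
r(z^\ell)\le2t\qquad\forall\ell\ge1.\tag{8}
$$

**Remark 3.6.** (a) For $\ell\ge2$, the point $z^{\ell-1}$ is feasible for the new subproblem by Lemma 3.3(b). So (7) asks only that the solver does not end noticeably above its feasible starting point. No sufficient decrease is required.

(b) Requirement (7) can also be built into the subproblem. Add the constraint $F_{I_\ell}(x)-F_{I_\ell}(z^{\ell-1})\le0$, and take any $(\varepsilon_\ell/2)$-stationary point of the enlarged program. If $y_0$ is the new multiplier, then $1+y_0\ge\frac12$. Dividing the other multipliers by $1+y_0$ shows that this point meets all requirements of Step 2.

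(c) In Example 3.2, $f$ has the same value at the two possible corners $(\tau,\tau/2)$ and $(\tau/2,\tau)$. After a reorientation, the new objective is larger by $\eta\tau/2$ at the new corner than at the old one. This is how the $\eta$-term and (7) prevent cycling between the corners.

## 4 Convergence Properties

### 4.1 Convergence to M-Stationary Points

The following theorem is our main result. Together with Theorem 4.3 below, it replaces [16, Theorem 4.1].

**Theorem 4.1.** *Let $\{x^k\}$ be generated by Algorithm 3.5, and let $x^*$ be an accumulation point. Then $x^*$ is feasible for (1). If MPEC-RR holds at $x^*$, then $x^*$ is M-stationary. In particular, this is the case if $x^*$ satisfies any one of MPEC-CPLD, MPEC-CCP, MPEC-quasinormality and the piecewise error bound.*

*Proof.* Pass to a subsequence with $x^k\to x^*$. By (8), $r(x^k)\le2t_k$, so $r(x^*)=0$.

Each $x^k$ passes (5). Lemma 3.4(b) therefore provides a set $J_k$ that is $\frac19$-admissible at $x^k$ and a vector $w^k\in\operatorname{cone}\{\nabla c(x^k)\mid c\in J_k\}$ with

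$$
\|\nabla f(x^k)+w^k\|\le C(x^k)\eta_k\to0 .
$$

There are only finitely many possible sets, so we may assume $J_k=J$ for all $k$. Then $J$ is admissible along $\{x^k\}$, and $w^k\to-\nabla f(x^*)$. MPEC-RR yields $-\nabla f(x^*)\in K(x^*)$. The last assertion follows from Proposition 2.7. □

### 4.2 Existence of the Iterates

The exact theorem of [16] can be vacuous under MPEC-CPLD. For $f(x)=-x$ and $G(x)=H(x)=x$ on $\mathbb R$, the program $\mathrm{KS}(t)$ has no KKT point. We now show that Algorithm 3.5 has no such gap. The first step is a version of the usual penalty argument for approximate KKT points, cf. [2].

**Lemma 4.2.** *Let $z$ be feasible for (2), and let $F$ be bounded below on the feasible set. For every $\varepsilon>0$, there is an $\varepsilon$-stationary point $x$ with $F(x)\le F(z)$.*

*Proof.* Ekeland's principle [10] gives a feasible $\bar x$ with $F(\bar x)\le F(z)$ and $F(x)+\frac\varepsilon2\|x-\bar x\|\ge F(\bar x)$ for all feasible $x$. For $\rho\in\mathbb N$, let $x^\rho$ minimize

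$$
F(x)+\tfrac\varepsilon2\|x-\bar x\|+\|x-\bar x\|^2+\tfrac\rho2\sum_j\max\{0,c_j(x)\}^2
$$

over the closed unit ball around $\bar x$. The minimal value is at most $F(\bar x)$, so $F(x^\rho)\le F(z)$.

The same bound shows that every accumulation point of $\{x^\rho\}$ is feasible, and by the choice of $\bar x$ it equals $\bar x$. Thus $x^\rho\to\bar x$, and the penalty term tends to zero.

Put $y_j:=\rho\max\{0,c_j(x^\rho)\}$. Then $y_j\ge0$ and $y_jc_j(x^\rho)\to0$. For large $\rho$, the point $x^\rho$ is interior to the ball, and hence

$$
\Big\|\nabla F(x^\rho)+\sum_jy_j\nabla c_j(x^\rho)\Big\|\le\tfrac\varepsilon2+2\|x^\rho-\bar x\|\le\varepsilon .
$$

So $x^\rho$ is $\varepsilon$-stationary for large $\rho$. □

**Theorem 4.3.** *Assume that $X\neq\emptyset$ and that $f\ge f_{\rm low}$ on $\{x\mid r(x)\le2t_1\}$ for some $f_{\rm low}\in\mathbb R$. Then a point as required in Step 2 of Algorithm 3.5 always exists. Whichever such points are chosen, iteration $k$ ends after at most*

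$$
2+32q+\frac{8\,(f(z^1)-f_{\rm low})}{\eta_kt_k}
$$

*subproblems, where $z^1$ is the first point computed in that iteration.*

*Proof.* By Lemma 3.3(a), each subproblem is feasible and $f\ge f_{\rm low}$ on its feasible set. Since $G_i,H_i\ge-\tau_\ell$ there, its objective is bounded below. Apply Lemma 4.2 with $z\in X$ if $\ell=1$, and with $z=z^{\ell-1}$ if $\ell\ge2$. This proves existence.

Write $t=t_k$ and $\eta=\eta_k$, and suppose that $z^1,\dots,z^N$ all fail (5). For $2\le\ell\le N$, Lemma 3.4(a) and (7) give

$$
\Psi(z^\ell)\le F_{I_\ell}(z^\ell)-\frac{\eta t}4\le F_{I_\ell}(z^{\ell-1})+\varepsilon_\ell-\frac{\eta t}4\le\Psi(z^{\ell-1})-\frac{\eta t}8 .
$$

The last step uses $I_\ell=I(z^{\ell-1})$ and $\varepsilon_\ell\le\eta t/8$. By (8), $|\Psi(z^\ell)-f(z^\ell)|\le2q\eta t$ and $f(z^\ell)\ge f_{\rm low}$. Summing over $\ell$, we obtain

$$
(N-1)\frac{\eta t}8\le f(z^1)-f_{\rm low}+4q\eta t .
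$$

This bounds the number $N$ of rejected points, and one more subproblem produces the accepted point. □

### 4.3 Exact KKT Points of the Original Regularization

The conditions of Section 2.3 also extend [16, Theorem 4.1] with no change to the scheme. Let $S:=\{x\mid c(x)\le0\ \forall c\in\mathcal B\}$ be the set defined by the constraints that $\mathrm{KS}(t)$ does not relax. The use of shortest multipliers in the proof follows Bertsekas and Ozdaglar [7].

**Theorem 4.4.** *Let $t_k\downarrow0$, and let $x^k\to x^*$ be KKT points of $\mathrm{KS}(t_k)$. Then $x^*$ is M-stationary in each of the following cases:*

(a) *MPEC-quasinormality holds at $x^*$.*

(b) *MPEC-RN holds at $x^*$, and there is $\kappa>0$ with $\operatorname{dist}(x,S)\le\kappa\max\{0,\max_{c\in\mathcal B}c(x)\}$ for all $x$ near $x^*$.*

*Proof.* Since $r(x^k)\le t_k$, we have $x^*\in X$. Let $A:=\{c\in\mathcal B\mid c(x^k)=0\}$. Let $U$ contain $G_i$ if $G_i(x^k)=t_k<H_i(x^k)$, and $H_i$ if $H_i(x^k)=t_k<G_i(x^k)$. Along a subsequence, $A$ and $U$ do not depend on $k$, and then $A\cup U$ is an M-set.

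The gradient of an active $\varphi$-constraint is either zero or a positive multiple of the gradient of a member of $U$. The KKT conditions thus give

$$
-\nabla f(x^k)=\sum_{c\in A\cup U}y_c^k\nabla c(x^k),\qquad y^k\ge0 .
$$

Keeping the components in $U$ fixed, choose the components in $A$ with least norm. The optimality conditions of this convex quadratic program yield a vector $d^k$ with

$$
y^k_c=\max\{0,\nabla c(x^k)^Td^k\}\qquad\forall c\in A.\tag{9}
$$

If $\{y^k\}$ has a bounded subsequence, (4) proves M-stationarity. Otherwise we may assume $y^k/\|y^k\|\to y^*\ne0$, and then $\sum_cy^*_c\nabla c(x^*)=0$. Let $J$ be the support of $y^*$. We derive a contradiction in both cases, considering only large $k$.

(a) By (9), all members of $J$ are positive at $x^k+sd^k$ for sufficiently small $s>0$. Choosing $s=s_k$ so small that also $s_kd^k\to0$, we contradict Lemma 2.6.

(b) Fix $k$. By (9) and the error bound, there are points $p_s\in S$ with

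$$
\|x^k+sd^k-p_s\|\le\kappa s\|y^k\|+o(s)\qquad(s\downarrow0).
$$

Let $b^k$ be an accumulation point of $(p_s-x^k)/s$. Then $\|d^k-b^k\|\le\kappa\|y^k\|$, and $\nabla c(x^k)^Tb^k\le0$ for $c\in A$. Hence $a^k:=(d^k-b^k)/\|y^k\|$ satisfies

$$
\|a^k\|\le\kappa,\qquad\nabla c(x^k)^Ta^k\ge y_c^k/\|y^k\|\quad\forall c\in J\cap A .
$$

Put $z^k:=x^k+\sigma t_ka^k$. By local Lipschitz continuity, we can fix $\sigma>0$, independently of $k$, so that no constraint function changes by more than $t_k/2$ between $x^k$ and $z^k$. Then $z^k\to x^*$ and $r(z^k)\le3t_k/2$.

For $c\in J\cap A$, the mean value theorem gives $c(z^k)\ge\sigma t_ky_c^*/2$. If $c\in J\cap U$ belongs to pair $i$, then $\min\{G_i(z^k),H_i(z^k)\}\ge t_k/2$ and $c(z^k)\le3t_k/2$. Thus $J$ is admissible along $\{z^k\}$, which contradicts MPEC-RN. □

## 5 Examples

The first example shows that MPEC-RR is strictly weaker than each condition in Definition 2.3. It also shows that the new method succeeds where the original one can fail, even with exact solves.

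**Example 5.1.** On $\mathbb R^3$, let

$$
f=x_2+x_2^2,\qquad h=x_2x_3,\qquad G_1=x_1,\quad H_1=x_1-x_2^2,\qquad G_2=x_3,\quad H_2=1 .
$$

Then $X=\{x\mid x_1=x_2^2,\ x_3=0\}$. At $x^*=0$, we have $K(0)=\mathbb R\times\{0\}\times\mathbb R$, and the known conditions fail:

- MPEC-CCP fails because $s^{-1}\nabla h(0,0,s)=e_2\notin K(0)$.
- MPEC-quasinormality, and hence MPEC-CPLD, fails because $\nabla h(0)=0$ and $h(0,s,s)>0$ for $s\neq0$.
- The piecewise error bound fails because $X_I=\{0\}$ for $I=\{1,2\}$, while $r_I(0,s,0)=s^2$.

Nevertheless, MPEC-RN holds at the origin. Nearby, $|h(x)|\le|x_2|\,r(x)$, so a set that is admissible along a sequence converging to $0$ contains neither $h$ nor $-h$. The gradients at $0$ of its members from the first pair are all $e_1$ or all $-e_1$. The second pair contributes at most one of $\pm e_3$.

MPEC-RN also holds at feasible points with $x_2\ne0$. There, an admissible set contributes at most one of $\pm(1,-2x_2,0)^T$, together with nonzero multiples of $e_3$ of a common sign.

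The only M-stationary point is the global minimizer $(\frac14,-\frac12,0)$. By Theorem 4.1, Algorithm 3.5 has no other accumulation point. In contrast, $(0,0,t/2)$ is an exact KKT point of $\mathrm{KS}(t)$, with multiplier $-2/t$ for $h$. These points converge to the origin, which is not even weakly stationary. In particular, the error bound for $S$ cannot be omitted from Theorem 4.4(b). ◇

Next, Theorem 4.4 is not contained in the result under MPEC-CCP.

**Example 5.2.** On $\mathbb R^3$, let $G=x_1$, $H=x_2$, $g=-x_1\exp(x_3)$ and $x^*=0$. A nonzero element of $\Lambda$ representing $0$ has $\gamma=-\lambda<0$ and $\nu=0$. The sign conditions of Definition 2.3(b) would require both $x_1^k<0$ and $x_1^k>0$, so MPEC-quasinormality holds. At $(s,0,0)$ with $s>0$, the multipliers $\lambda=-\gamma=1/s$, $\nu=0$ give the vector $-e_3\notin K(0)$. Hence MPEC-CCP fails. ◇

Finally, the piecewise error bound in Theorem 4.1 cannot be replaced by an error bound for $X$ alone.

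**Example 5.3.** On $\mathbb R^2$, let $f=x_1^2-x_1$, $G=x_1^2$, $H=x_2$ and $g=x_2-2x_1^2$. Then $X=\mathbb R\times\{0\}$. Distinguishing $x_2\le x_1^2$ from $x_2>x_1^2$ shows that $\operatorname{dist}(x,X)=|x_2|\le3r(x)$.

For small $t$ and $\eta$, the point $x=(\sqrt t,2t)$ is an exact KKT point of $\mathrm{NLP}(t,\eta,\{1\})$, with

$$
\delta=\frac{1-2(1+\eta)\sqrt t}{3t^{3/2}}>0,
$$

and $I(x)=\{1\}$. So Algorithm 3.5 may generate these points. They converge to the origin, which is not M-stationary because $K(0)=\{0\}\times\mathbb R$. ◇

## 6 Final Remarks

Orienting an asymmetric version of the Kanzow–Schwartz set, together with a vanishing objective term and a descent requirement, restores M-stationarity for inexactly solved subproblems. The constraint qualification needed for this, MPEC-RR, is strictly weaker than MPEC-CCP. Only first derivatives and a solver for smooth nonlinear programs are used.

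The cost is that a subproblem may have to be solved repeatedly. Our worst-case bound on the repetitions grows like $1/(\eta_kt_k)$, and we do not know whether it is sharp. As in [16], the theory assumes that the solver delivers the requested points, and it does not assert boundedness of the iterates. We have not tested the method numerically.
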